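# Self-Interference as Flow Control: A Sharp Delay Threshold for Chains of Full-Duplex Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturated source sends packets through $K$ full-duplex relays with unlimited buffers. Each backlogged node transmits with probability $q$. The links are identical Rayleigh fading links, and the only interference at a relay is its own residual signal, of normalized strength $\Gamma>0$. We prove that the chain is stable for every $K$, and that its mean delay is linear in $K$ if and only if $(2q-1)\Gamma>1$. When $(2q-1)\Gamma<1$, the delay is exponential in $K$. For $q=1$ we obtain in closed form the limiting throughput of a long chain and, when $\Gamma>1$, its delay per hop. Up to cases of equality, the limiting throughput also determines how much multiple-access traffic chains of all lengths can accept, and how much their links may differ without causing instability.

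## I. Introduction

The theory of relaying starts with van der Meulen's three-terminal channel [1]. At the MAC layer, the main questions are whether the relay buffers are stable and what throughput and delay result. A backlogged node changes the success probabilities of its neighbors, so the queues interact. Exact answers for cooperative random access have mostly been limited to one or two relays [2]–[6].

Full-duplex operation creates a particular interaction. Pappas, Ephremides and Traganitis [2] solved the queue of one relay with imperfect self-interference cancellation and observed that good cancellation can make it unstable. Delay was added in [3], and probabilistic activation of the relay in [4]. The observation suggests that self-interference acts as flow control: a backlogged relay transmits, hears less, and slows its predecessor without any signaling. A single relay cannot show whether this mechanism regulates an entire route, or which rate it selects.

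This work answers both questions for a chain of any length. We keep the random access and self-interference model of [2], and assume that transmissions on different hops do not otherwise interfere. Let $\Gamma=\gamma d^\alpha g$, where $\gamma$ is the SINR threshold, $d$ the hop length, $\alpha$ the path loss exponent and $g$ the self-interference coefficient. The results are as follows.

- For identical links and every $q$, there is a phase transition at $(2q-1)\Gamma=1$. Above it, the limiting throughput strictly exceeds the throughput of a link between saturated nodes, and the delay is linear in $K$. Below it, the two throughputs coincide and the delay is exponential (Theorems 1 and 2).
- For $q=1$, the limiting throughput is explicit, and so is the delay per hop above the threshold (Theorem 3).
- The same limiting throughput gives stability conditions, exact up to equality, for chains fed by many users and for families of chains with unequal links (Theorems 4 and 5).

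Earlier multi-hop results concern other mechanisms: instability of CSMA chains [7], queue-based access on regular graphs [8], and exclusion processes for relays that store one packet [9]. The closest mathematical work is on particle systems. The continuous-time analogue of our chain is a misanthrope process [10], whose exclusion version is studied in [11]. The maximal current principle [12], proved by Bahadoran [13] for continuous-time systems with product invariant measures and bounded reservoir densities, suggests our threshold. That theorem does not apply here. Our updates are simultaneous, the source is an infinite reservoir, and for $q<1$ we know no explicit invariant measure.

For $q=1$ we use a pair-factorized stationary law, a form studied for parallel dynamics by Evans and Waclaw [14]. Its half-duplex limit is the parallel exclusion process [15]. We also adapt exponential weights from the duality in [16], a backward induction from Reiman and Williams [17], and the test-function method for monotone schemes [18].

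Section II gives the model and Section III the theorems and proofs. Section IV evaluates the formulas, and Section V concludes.

## II. System Model

### A. Network Model

Node $0$ is a saturated source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. Link $i$ joins node $i$ to node $i+1$. Time is slotted. Every backlogged node transmits with probability $q\in(0,1]$, and keeps a packet until it is acknowledged. Acknowledgements are immediate and reliable.

Let $Q_i$ be the queue length at relay $i$. Put $\eta_i=\mathbf 1\{Q_i>0\}$ and $\bar\eta_i=1-\eta_i$, with $\eta_0=1$ and $\eta_{K+1}=0$. The chain is *stable* if the Markov chain $Q$ is positive recurrent. Its stationary throughput is then denoted by $\mu_K$, and the stationary mean of $N=\sum_iQ_i$ by $\overline N_K$. By Little's law, the mean delay from the first relay to the destination is $D_K=\overline N_K/\mu_K$.

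### B. Physical Layer Model

We neglect interference between different hops, an idealization of directional transmission. By Eq. (1) of [2], a transmission succeeds with probability $p\in(0,1)$ if its receiver is silent, and with probability

$$r=\frac{p}{1+\Gamma},\qquad \Gamma=\gamma d^\alpha g>0,$$

if its receiver transmits. Fading is independent across links and slots. Let the $B_i(t)$ be Bernoulli$(q)$ and the $U_i(t)$ uniform on $[0,1]$, all independent. Then

$$J_i=\eta_iB_i\,\mathbf 1\{U_i\le p-(p-r)\eta_{i+1}B_{i+1}\},\qquad Q_i(t+1)=Q_i(t)+J_{i-1}(t)-J_i(t).\tag{1}$$

Each link can be the only successful one in a slot, so $Q$ is irreducible. Where stated, link $i$ has its own parameters $0<r_i<p_i<1$.

## III. Analysis

Positive constants $c,C$ may change from line to line and never depend on $K$. We use two standard results.

- *Bounded differences* [19]. If a function $F$ of $T$ independent variables changes by at most $1$ when one variable changes, then $Ee^{s(F-EF)}\le e^{s^2T/8}$ for all real $s$.
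- *Foster's criterion* [20]. An irreducible chain is positive recurrent if a nonnegative function with bounded increments has expected change at most $-c$ outside a finite set, over a bounded state-dependent number of steps.

### A. Arrival and service rates

Define

$$a=qp,\qquad b=qp-q^2(p-r),\qquad \tau=\frac{a-b}{b}=\frac{q\Gamma}{1+(1-q)\Gamma},\qquad w=\frac{a-b}{a}.$$

A backlogged node feeds an empty successor at rate $a$ and a backlogged one at rate $b$. Thus $b$ is the saturation throughput, and

$$j_i:=E[J_i\mid Q]=\eta_i\big(a-(a-b)\eta_{i+1}\big)=b+(a-b)(\bar\eta_{i+1}-\bar\eta_i\bar\eta_{i+1})-b\bar\eta_i.\tag{2}$$

Note that $\tau>1$ is equivalent to $(2q-1)\Gamma>1$.

If a relay and both its neighbors are backlogged, its queue rises and falls with the same probability $c_0=b(1-qr)$. Emptying its predecessor only lowers $J_{i-1}$, and emptying its successor only raises $J_i$. Hence, whenever $Q_i>0$,

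$$P(Q_i\text{ rises}\mid Q)\le c_0\le P(Q_i\text{ falls}\mid Q).\tag{3}$$

Introduce integer counters with $h_i(t+1)=h_i(t)+J_i(t)$ and $Q_i=h_{i-1}-h_i$. Adding an integer to all counters does not affect the dynamics. The *two-sided chain* is (1) with $i\in\mathbb Z$.

**Lemma 1.** Drive all systems by the same variables $B,U$.

(a) If $h\le h'$ initially and $h'$ has link parameters at least as large, then $h\le h'$ at all times. This remains true if $h'$ uses only an interval of the links, with its own saturated source and destination.

(b) $h_i(T)$ depends on the initial state only through $h_k(0)$ for $|k-i|\le T$. Also $h_i(T)\le h_{i-T}(0)$ if link $i-T$ exists.

(c) From a fixed initial state, $Ee^{s(h_i(T)-Eh_i(T))}\le e^{s^2T/8}$.

*Proof.* The order can first fail only at a link with $h_i=h_i'$. There $\eta_i\le\eta_i'$ and $\eta_{i+1}\ge\eta_{i+1}'$, so $J_i\le J_i'$. This proves (a). Part (b) follows from (1) and $h_i(t+1)\le h_{i-1}(t)$. Changing the variables of one slot changes every counter by at most one, and by (a) this bound persists. Bounded differences gives (c). ∎

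Placing a stable chain between two translates of a stationary copy gives

$$|Eh_i(t)-h_i(0)-\mu_Kt|\le N(0)+\overline N_K.\tag{4}$$

**Lemma 2.** Let $\kappa\ge0$, $v_i=\tau^ie^{\kappa h_i}$ and $u_i=w^ie^{-\kappa h_i}$. Take all sums over $k\le i\le l$.

(a) If $\eta_{l+1}=1$, then $\sum v_ij_i\le b\sum v_i$.

(b) If $\eta_k=1$, then $\sum u_ij_i=b\sum u_i+(a-b)\sum_{i\in\mathcal L}u_i$. Here $\mathcal L$ contains those $i<l$ with $(\eta_i,\eta_{i+1})=(0,1)$, and contains $l$ if $\eta_l\eta_{l+1}=0$.

In a two-sided chain without infinite runs of empty queues, one may take $l=\infty$ in (a) and $k=-\infty$ in (b).

*Proof.* (a) If $j_i>b$, then $j_i=a$, $j_{i+1}=0$ and $av_i=b(v_i+v_{i+1})$. These pairs are disjoint and lie in $[k,l]$.

(b) Split $[k,l]$ into maximal groups $[m,n]$ of equal counters. Only link $m$ can be active in its group. If $j_m=b$, then $n=m$. Otherwise $j_m=a$ and $n\in\mathcal L$, and the geometric sum gives $au_m=b\sum_{i=m}^nu_i+(a-b)u_n$. ∎

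We have $E[e^{\pm\kappa J_i}\mid Q]=1+(e^{\pm\kappa}-1)j_i$. Under the respective hypotheses, and for $0<\kappa\le1$, the sums $V^+=\sum v_i$ and $V^-=\sum u_i$ therefore satisfy

$$E[V^+(t+1)\mid Q(t)]\le e^{\kappa b+\kappa^2}V^+(t),\tag{5}$$

$$E[V^-(t+1)\mid Q(t)]\le V^-(t)-(1-e^{-\kappa})\big[bV^-(t)+(a-b)u_l(1-\eta_l\eta_{l+1})\big].\tag{6}$$

These conditional expectations are taken with the current counters held fixed.

### B. Stability of the queues

We first treat unequal links. Assume

$$p\le p_i\le p',\qquad r\le r_i\le r',\qquad r'<p'<1.\tag{7}$$

Let $b',\tau'$ be the values of $b,\tau$ for $(p',r')$. Let $N_n=h_{K-n}-h_K$ be the content of the last $n$ relays, for $1\le n\le K$.

**Lemma 3.** Suppose that the $(p,r)$ chain with $n-1$ relays, started empty, delivers on average at least $(b'+\Delta)t-A$ packets in $t$ slots for every $t$, where $0<\Delta\le1$ and $A\ge0$. Under (7), there is an integer $t_0\le C(n+A)/\Delta^2$ such that

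$$E[N_n(t_0)-N_n(0)]\le-\Delta t_0/4\quad\text{whenever }N_n(0)\ge t_0.\tag{8}$$

This holds whether or not node $0$ is saturated. In a stationary regime, $\|N_n\|_2\le C(n+A)/\Delta^4$.

*Proof.* Let $N_n(0)\ge t$. For the output, compare with the $(p,r)$ chain on links $K-n+1,\dots,K$, started with all counters equal to $h_K(0)$. During slots $0,\dots,t-1$, its first counter is smaller than $h_{K-n}(0)$. If the real counter of that link equals it, the real node $K-n+1$ is therefore backlogged. The proof of Lemma 1(a) applies and gives

$$Eh_K(t)-h_K(0)\ge(b'+\Delta)t-A.$$

For the input, saturate node $K-n$ and raise the parameters to $(p',r')$. Also raise the counters of links $K-n,\dots,K-1$ to $h_{K-n}(0)$. The last relay now stays backlogged for $t$ slots. Apply (5) to these links with $\kappa=\Delta/2$. Jensen's inequality gives

$$Eh_{K-n}(t)-h_{K-n}(0)\le(b'+\Delta/2)t+2n\Delta^{-1}\log(1+\tau').$$

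Subtracting proves (8) for a suitable $t_0$.

Observed every $t_0$ slots, $Y=N_n/t_0$ has increments bounded by one. Take $s=\Delta/8$. By (8) and $e^{sz}\le1+sz+s^2$ for $|z|\le1$, its next value $Y'$ satisfies

$$E[e^{sY'}\mid Q]\le(1-\Delta^2/64)e^{sY}+2.$$

Iteration gives the stationary bound $Ee^{sY}\le128/\Delta^2$. Hence $\|Y\|_2\le C/\Delta^2$. ∎

**Theorem 1.** With identical links, the chain is stable for every $K\ge1$, and $\overline N_K\le C^K$. The throughput $\mu_K$ is nonincreasing in $K$, with a limit $\mu_\infty\ge b$.

*Proof.* Start a chain with $m$ relays from $h=0$, and use (6) on all its links. Since $h_m$ is the smallest counter, $u_m\ge(1-w)w^mV^-$. The bracket in (6) is thus at least $b(1+w^{m+1})V^-$.

Take $\kappa=w^{m+1}/2$, so that $(1-e^{-\kappa})(1+2\kappa)\ge\kappa(1+\kappa)$. Then

$$w^mEe^{-\kappa h_m(t)}\le(1-w)^{-1}e^{-\kappa b(1+\kappa)t},$$

and hence $Eh_m(t)\ge b(1+\kappa)t-C(m+1)/\kappa$.

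Apply Lemma 3 with $n=K$, $m=K-1$ and $(p',r')=(p,r)$. Foster's criterion gives stability, and the moment bound gives $\overline N_K\le C^K$. The estimate for $Eh_m(t)$ shows $\mu_m>b$. Monotonicity in $K$ follows from Lemma 1(a). ∎

### C. Average queue size and delay

**Theorem 2.** Consider identical links and any $q\in(0,1]$.

1. If $(2q-1)\Gamma<1$, then $\tau<1$, $\mu_\infty=b$ and $c\tau^{-K}\le D_K\le C^K$.
2. If $(2q-1)\Gamma=1$, then $\mu_\infty=b$ and $D_K/K\to\infty$.
3. If $(2q-1)\Gamma>1$, then $\mu_\infty>b$ and $K\le D_K\le CK$. The stationary queue lengths are tight, uniformly in $K$ and in the position of the relay.

#### 1) At and below the threshold

In stationarity put $\delta_i=E\bar\eta_i$ and $\delta_i'=E\bar\eta_i\bar\eta_{i+1}$. Every link carries rate $\mu_K$, so (2) gives

$$\mu_K-b=(a-b)\delta_1,\qquad \delta_{i+1}=\delta_1+\tau^{-1}\delta_i+\delta_i'.$$

Since $\delta_0=0$ and $\delta_{K+1}=1$,

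$$\sum_{i=0}^K\tau^{-(K-i)}(\delta_1+\delta_i')=1.\tag{9}$$

For $\tau\le1$, this yields $\delta_1\le\min\{\tau^K,1/(K+1)\}$. Thus $\mu_\infty=b$.

Balance the crossings of each level by $Q_1$. By (3), $P(Q_1=n+1)\le P(Q_1=n)$ for $n\ge1$, and $c_0P(Q_1=1)\le\delta_1$. All atoms of $Q_1$ are therefore at most $\delta_1/c_0$, which implies

$$EQ_1\ge\frac{c_0}{2\delta_1}-\frac12.$$

Together with Theorem 1 and $D_K\ge K$, this proves part 1.

Now let $\tau=1$, and suppose $\overline N_K\le AK$ for arbitrarily large $K$. At least half of the adjacent pairs of relays then satisfy $P(Q_i+Q_{i+1}\le16A)\ge1/2$. From such a state, both queues are empty $\lceil32A\rceil$ slots later with probability bounded below in terms of $A$. It suffices that $U_{i-1}>p$, $B_i=B_{i+1}=1$ and $U_i,U_{i+1}\le r$ throughout those slots. Hence $\sum_i\delta_i'\ge cK$, contradicting (9). This proves part 2.

#### 2) Above the threshold

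An isolated empty queue adds $a-b$ to the rate of its incoming link and removes $b$ from its outgoing link. The net effect is positive when $\tau>1$. Consecutive empty queues can reverse it, and we must show that they are rare when the queues are long.

**Lemma 4.** If $\tau>1$, there are an integer $\rho\ge1$ and $\Delta>0$ such that the two-sided chain started from $h_i=-2\rho i$ satisfies

$$Eh_i(t)\ge-2\rho i+(b+\Delta)t-C\qquad\text{for all }i,t.$$

*Proof.* We first study the initial state $h_i(0)=-2\rho i-\rho|i|$, whose queues have length $\rho$ or $3\rho$. Comparison with a spatial shift, using Lemma 1(a), shows that

$$EQ_i(t)\le3\rho\qquad\text{for all }i,t.\tag{10}$$

Fix an integer $L\ge1$, put $T=L\rho^2$, and let $\rho\to\infty$. Define

$$\xi_i(t)=h_i(t)-h_i(0)-bt,\qquad X_i=\rho^{-1}\max_{t\le T}|\xi_i(t)|,$$

$$Z_i=\sum_{t<T}\bar\eta_i(t),\qquad Z_i'=\sum_{t<T}\bar\eta_i(t)\bar\eta_{i+1}(t).$$

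In Steps 1 and 2, constants may depend on $L$, but not on $i$ or $\rho$.

*Step 1: moment bounds.* Let $e^{s_0}=2\max\{\tau,1/w\}$, and take $\kappa=s/\rho\le1$ with $s\ge s_0$. Consider

$$\sum_{k\ge i}\tau^{k-i}e^{\kappa(h_k(t)-h_i(0)-bt)},\qquad V(t)=\sum_{k\le i}w^{k-i}e^{-\kappa(h_k(t)-h_i(0)-bt)}.$$

Both sums start at most at $2$. By (5) and (6), they are supermartingales after multiplication by $e^{-\kappa^2t}$. The maximal inequality gives $P(X_i\ge u)\le4e^{s^2L-su}$. Taking $s=7s_0$ yields

$$\|e^{s_0X_i}\|_6\le C.\tag{11}$$

Now take $s=s_0$. Since $V(t)\le\sum_{k\le i}2^{k-i}e^{s_0X_k}$, we have $\|V(t)\|_2\le C$ for $t\le T$. Also $|V(t+1)-V(t)|\le2\kappa V(t)$. The martingale part $\mathcal M$ of $V(T)$ thus satisfies $\|\mathcal M\|_2\le C\kappa\sqrt T\le C$.

By (6), the drift of $V$ is at most $2\kappa^2V(t)-c\kappa e^{-\kappa\xi_i(t)}\bar\eta_i(t)$. Summing, and using $V(T)\ge0$, gives

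$$c\kappa e^{-s_0X_i}Z_i\le2+\mathcal M+2\kappa^2\sum_{t<T}V(t).$$

The right side is bounded in $L^2$. Hölder's inequality and (11) imply

$$\|Z_i\|_{3/2}\le C\rho.\tag{12}$$

*Step 2: $EZ_i'=o(\rho)$ for each $i$.* Fix $m\ge3$. For an interval $I$ of nodes, write $Q_I=\sum_{n\in I}Q_n$. Let $\sigma$ be the first time that $Q_I\le m\rho/2$ for some interval $I\supset\{i,i+1\}$ of $m$ nodes, or $T$ if that comes earlier. Each such interval initially holds at least $m\rho$ packets, so (11) gives

$$P(\sigma<T)\le Cme^{-s_0m/4}.$$

We claim that, for every interval $I\supset\{i,i+1\}$ with $|I|\le m$ and every fixed $A$,

$$E\sum_{t<\sigma}\mathbf 1\{Q_I(t)\le A\}=o(\rho).\tag{13}$$

This is immediate for $|I|=m$. Proceed by backward induction, with $I=\{k+1,\dots,l\}$. Put

$$\Lambda=\sum_{n=k}^{l-1}w^{n-k}(h_n-h_l),\qquad S=\Big(A_0^2+\sum_{n\in I}Q_n^2\Big)^{1/2},\qquad F=\Lambda+\beta S.$$

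Here $\Lambda$ is a linear form in $(Q_n)_{n\in I}$ with coefficients in $[1,m]$. We choose $\beta$ small, then $\theta\in(0,1)$ small, then $A_0$ large, all independently of $\rho$. The quantities $F$, $S$ and $A_0+Q_I$ are comparable, with constants independent of $A_0$.

Suppose that $\eta_k=\eta_{l+1}=1$. There are two cases.

- Some queue in $I$ is empty. Apply Lemma 2(b) to $[k,l-1]$ with $\kappa=0$. Since $\mathcal L$ is nonempty and $j_l\le b$, the drift of $\Lambda$ is at least $(a-b)w^m$. The increments of $S$ are at most $\sqrt m$. For small $\beta$, the drift of $F$ is thus bounded below by a positive constant. The drift of $F^{1-\theta}$ is then at least $cF^{-\theta}-CF^{-1-\theta}$.

- All queues in $I$ are nonempty. Their increment vector has mean zero and a fixed covariance matrix $\Sigma$. This matrix is positive definite, because any one of the links $k,\dots,l$ can be the only one among them to succeed. The Hessian of $S$ is positive semidefinite and has $|I|-1\ge1$ eigenvalues equal to $1/S$. For small $\theta$, it follows that

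$$\operatorname{tr}(\Sigma\nabla^2F^{1-\theta})=(1-\theta)F^{-\theta}\Big[\beta\operatorname{tr}(\Sigma\nabla^2S)-\theta\,\frac{\nabla F^{\mathsf T}\Sigma\nabla F}{F}\Big]\ge cF^{-1-\theta}.$$

In the second case the third-order Taylor remainder is $O(F^{-2-\theta})$. So for large $A_0$ the drift of $F^{1-\theta}$ is at least $cF^{-1-\theta}$ in both cases. In any state it is at least $-CF^{-\theta}$. Summing up to $\sigma$,

$$cE\sum_{t<\sigma}F^{-1-\theta}\le EF(\sigma)^{1-\theta}+CE\sum_{t<\sigma}F^{-\theta}(\bar\eta_k+\bar\eta_{l+1}).$$

The first term on the right is $O(\rho^{1-\theta})$ by (11). Split the second according to whether $Q_I\le A'$. The part with $Q_I\le A'$ is $o(\rho)$, by induction applied to $I\cup\{k\}$ and $I\cup\{l+1\}$. The rest is at most $C(A')^{-\theta}\rho$, by (12). Letting $A'\to\infty$ proves (13).

Now (12) and (13) give $EZ_i'\le o(\rho)+C\rho P(\sigma<T)^{1/3}$, where this $C$ is independent of $m$. Let $m\to\infty$.

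*Step 3: a gain over one block.* Put $\bar\xi_i=E\xi_i(T)$. Summing (2) over time gives

$$EZ_{i+1}=\tau^{-1}EZ_i+\frac{\bar\xi_i}{a-b}+EZ_i'.$$

By (10), $\bar\xi_{i-1}-\bar\xi_i=EQ_i(T)-Q_i(0)\le2\rho$. Since $\tau>1$ and $Z_i\le T$, we may iterate toward $i=-\infty$:

$$EZ_1\le\sum_{n\ge0}\tau^{-n}\Big(\frac{\bar\xi_0+2\rho n}{a-b}+EZ'_{-n}\Big)=c_1\bar\xi_0+c_2\rho+o(\rho).\tag{14}$$

The positive constants $c_1,c_2$ do not depend on $L$. The error term follows from Step 2, (12) and dominated convergence.

For a lower bound, (3) shows that the drift of $(6\rho-Q_1)_+^2$ is at least

$$2c_0\mathbf 1\{Q_1<6\rho\}-13\rho\,\bar\eta_1.$$

By (10), $P(Q_1(t)<6\rho)\ge1/2$. Summing over time gives $36\rho^2\ge c_0L\rho^2-13\rho EZ_1$. Combined with (14), this yields positive constants $c_3,c_4$, independent of $L$, such that

$$\bar\xi_0\ge(c_3L-c_4)\rho\qquad\text{for all }\rho\ge\rho_0(L).\tag{15}$$

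*Step 4: iteration.* Start now from $h_i=-2\rho i$, and put $Y_i(t)=h_i(t)+2\rho i-bt$. The law of $Y_i(t)$ does not depend on $i$. At time $t$, place a translate of the previous initial state below $h(t)$, centered at $i$. Lemma 1(a) gives

$$Y_i(t+T)\ge\min_k\{Y_k(t)+\rho|k-i|\}+\xi,$$

where $\xi$ is independent of the past and distributed as $\xi_0(T)$ above.

Take $\kappa=T^{-1/2}$. Use Lemma 1(c), (15) and $\sum_ke^{-|k|/\sqrt L}\le3\sqrt L$ to obtain

$$Ee^{-\kappa Y_0(t+T)}\le3\sqrt L\,\exp\Big(\frac18-\frac{c_3L-c_4}{\sqrt L}\Big)\,Ee^{-\kappa Y_0(t)}.$$

Fix $L$ so that the factor is at most $e^{-1}$, and then fix $\rho\ge\rho_0(L)$. Jensen's inequality gives $EY_0(nT)\ge n\sqrt T$. Counters are nondecreasing in time, so the lemma holds with $\Delta=T^{-1/2}$. ∎

*Proof of Theorem 2, part 3.* By Lemmas 1(a) and 4, a chain with $n-1$ relays, started empty, delivers on average at least $(b+\Delta)t-Cn$ packets. Hence $\mu_\infty\ge b+\Delta$, and Lemma 3 gives

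$$\|N_n\|_2\le Cn\qquad(1\le n\le K).\tag{16}$$

Thus $D_K\le CK$. Also $D_K\ge K$, since each hop takes a slot.

For tightness, fix $n$. The last $n$ queues are covered by (16), so let $i\le K-n$. From any state, link $i-1$ carries on average at most $\mu_nt+\overline N_n$ packets in $t$ slots, by Lemma 1(a) and (4). If $Q_i\ge t$, it carries on average at most $bt$. Its stationary rate is at least $\mu_\infty$, so

$$P(Q_i\ge t)\le\frac{\mu_n-\mu_\infty+\overline N_n/t}{\mu_\infty-b}.$$

Let $t\to\infty$ and then $n\to\infty$. ∎

### D. Throughput and delay per hop for $q=1$

Here every backlogged node transmits, so $a=p$, $b=r$ and $\tau=\Gamma$. Put $y=(1-p)/(1-r)$. For $\Gamma\le1$, Theorem 2 gives $\mu_\infty=r$.

**Theorem 3.** Consider identical links with $q=1$ and $\Gamma>1$. Put

$$R=\sqrt{r^2y^2+py(p-2r)},\qquad x^*=\frac{ry+R}{p-2r}.$$

Then

$$\mu_\infty=\frac{p^2}{2(p-ry+R)},\qquad \lim_{K\to\infty}\frac{D_K}{K}=\frac{p(1+x^*)+r(1-r)x^*(x^*+y)}{p(p+rx^*)}.\tag{17}$$

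Moreover, $0\le\mu_K-\mu_\infty=O(K^{-1/4}\sqrt{\log K})$.

#### 1) Stationary laws

**Lemma 5.** Let $q=1$ and $x>0$. The two-sided chain has a stationary law under which $(\eta_i)$ is a translation-invariant Markov chain, with the probabilities of $00,01,10,11$ proportional to $y,x,x,x^2$. Given $\eta$, the nonempty queue lengths are independent and geometric, with mean $1/(1-z)$, where

$$\frac z{1-z}=\frac{r(1-r)}p\,\frac{x(x+y)}{1+x}.\tag{18}$$

*Proof.* First work on a ring of at least three nodes. Put $\omega=p/(yr)$, $u=\omega/(1-p)$ and

$$W(Q)=\prod_iz^{Q_i}u^{\eta_i}y^{\eta_i\eta_{i+1}}.$$

Checking the possible values of $\eta_i,\eta_{i+1},J_i$ gives

$$u^{\eta_i}y^{\eta_i\eta_{i+1}}P(J_i\mid Q)=\Big(\frac p{1-p}\Big)^{J_i}\omega^{\eta_i-J_i\eta_{i+1}}.$$

Let $S_i=Q_i-J_i$ count the packets that stay at node $i$. Then $\eta_i(1-J_{i-1})=\mathbf 1\{J_{i-1}+S_i+J_i>0\}-J_{i-1}$. The $J_i$ are conditionally independent, so

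$$W(Q)P(J\mid Q)=\prod_iz^{S_i}\Big(\frac{zr}{1-r}\Big)^{J_i}\omega^{\mathbf 1\{J_{i-1}+S_i+J_i>0\}}.$$

The right side is unchanged by reflection of the ring. It therefore equals $W(Q')P^{\leftarrow}(J\mid Q')$, where $Q_i'=S_i+J_{i-1}$ is the next state and $P^{\leftarrow}$ refers to the ring with reversed links. Summing over $J$ for fixed $Q'$ proves that $W$ is invariant.

Summing out the queue lengths gives $\eta$ the weight $\prod_i(uz/(1-z))^{\eta_i}y^{\eta_i\eta_{i+1}}$. By (18) and $uy^2=p/(r(1-r))$, this is proportional to $\prod_i\Pi_{\eta_i\eta_{i+1}}$, where $\Pi$ is the stochastic matrix with

$$\Pi_{00}=\frac y{x+y},\qquad \Pi_{11}=\frac x{1+x}.$$

As the ring grows, the normalized law converges locally to the stated one. The dynamics are local, so the limit is stationary. ∎

The throughput and mean queue length under this law are

$$f(x)=\frac{px+rx^2}{x^2+2x+y},\qquad \overline Q(x)=\frac{x(1+x)+p^{-1}r(1-r)x^2(x+y)}{x^2+2x+y}.$$

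Both $P(\eta_i=1)$ and $z$ increase with $x$, and $\overline Q$ is an increasing bijection of $(0,\infty)$.

The sign of $f'$ is that of $(2r-p)x^2+2ryx+py$. Since $p>2r$, the function $f$ has its unique maximum $\mu^*>r$ at $x^*$. The quadratic equation $f(x)=\mu^*$ has a positive double root, so

$$(p-2\mu^*)^2=4y\mu^*(\mu^*-r),\qquad \mu^*<p/2.$$

Thus $\mu^*$ is the first expression in (17). Write $\rho^*=\overline Q(x^*)$. The second expression in (17) equals $\rho^*/\mu^*$.

#### 2) Proof of Theorem 3

Comparing the finite chain with a stationary two-sided chain gives $\mu_K\ge\mu^*$, by Lemma 1(a). We need the reverse bound and $\overline N_K/K\to\rho^*$.

Let $\varphi=f\circ\overline Q^{-1}$. Under the stationary law with mean queue length $\rho$, normalized by $\tilde h_0=0$,

$$E\max_{|k|\le T}|\tilde h_k+\rho k|\le C\sqrt T,$$

uniformly for $\rho$ in compact subsets of $(0,\infty)$. This follows from Doob's inequality, applied to the two-state chain $\eta$ and to the conditionally independent geometric variables. Comparison with a translate of this stationary system, using Lemma 1(a,b), shows that for $T\le i\le K-T$,

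$$h_k(0)\le H-\rho(k-i)\ \text{ for all }|k-i|\le T\quad\Longrightarrow\quad Eh_i(T)\le H+\varphi(\rho)T+C\sqrt T.\tag{19}$$

Set $T=\lfloor\sqrt K\rfloor$ and $\kappa=(\mu^*-r)/2$. Fix $0<\rho_-<\min\{r,\rho^*/2\}$, and fix $\rho_+>2\rho^*$ with $\tau e^{-\kappa\rho_+}\le1/2$. For $0<\epsilon<\rho^*/2$, let $\bar\rho$ be either $\rho^*+\epsilon$ or $\rho^*-\epsilon$.

For large $K$, choose a function $\psi$ on $\{0,\dots,K\}$ whose slopes $\psi_i=\psi(i)-\psi(i-1)$ are nonincreasing and satisfy:

- $\psi_i=\rho_+$ for $i\le2T$, and $\psi_i=\rho_-$ for $i>K-2T$;
- $|\psi_{i+1}-\psi_i|\le T^{-3/2}$;
- $\psi_i=\bar\rho$ outside the first and last $O(K^{3/4})$ indices.

Put $M(t)=\max_i\{h_i(t)+\psi(i)\}$. We claim that, from any initial state,

$$Eh_i(T)+\psi(i)\le M(0)+\nu_iT+C\sqrt T,\tag{20}$$

where $\nu_i=\varphi(\psi_i)$ for $T\le i\le K-T$, and $\nu_i=r+\kappa<\mu^*$ otherwise.

For an interior $i$, the function $\psi$ is within $\sqrt T$ of a line of slope $\psi_i$ on $[i-T,i+T]$. So (19) applies.

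For $i>K-T$, Lemma 1(b) gives $h_i(T)+\psi(i)\le M(0)+\rho_-T$.

For $i<T$, lower all counters beyond $i+T$ by $T$. This leaves $h_i(T)$ unchanged and keeps node $i+T+1$ backlogged for $T$ slots. Moreover,

$$\sum_{k=i}^{i+T}\tau^{k-i}e^{\kappa h_k(0)}\le2e^{\kappa(M(0)-\psi(i))}.$$

Now (5) and Jensen's inequality complete the proof of (20).

Let $\mathcal G$ be the set of interior indices with $|\psi_i-\rho^*|<\epsilon$. Outside $\mathcal G$ we have $\nu_i\le\mu^*-c_\epsilon$ for some $c_\epsilon\in(0,\mu^*)$. Let $\mathcal E$ be the event that $h_i(0)+\psi(i)\le M(0)-T$ for all $i\in\mathcal G$. On $\mathcal E$, these indices cannot exceed $M(0)$ within $T$ slots.

By Lemma 1(c), the expected maximum of the $K+1$ variables $h_i(T)+\psi(i)$ exceeds their largest mean by at most $\sqrt{T\log(K+1)/2}$. Therefore

$$E[M(T)-M(0)\mid h(0)]\le(\mu^*-c_\epsilon\mathbf 1_{\mathcal E})T+C\sqrt{T\log K}.$$

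In stationarity, $M-h_0$ is an integrable function of $Q$. The expectation of the left side is thus $\mu_KT$. Since $\mu_K\ge\mu^*$, we obtain

$$0\le\mu_K-\mu^*\le C\sqrt{\frac{\log K}T},\qquad P(\mathcal E)\to0.$$

This proves the throughput assertions.

With probability tending to one, some $i\in\mathcal G$ satisfies

$$h_k+\psi(k)\le h_i+\psi(i)+T\quad\text{for all }k.$$

If $\bar\rho=\rho^*-\epsilon$, this $i$ is among the first $O(K^{3/4})$ indices. Taking $k=K$ gives $N\ge(\rho^*-\epsilon)K-o(K)$.

If $\bar\rho=\rho^*+\epsilon$, it is among the last $O(K^{3/4})$ indices. Taking $k=0$ gives $h_0-h_i\le(\rho^*+\epsilon)K+o(K)$. By (16), $(h_i-h_K)/K\to0$ in probability.

Hence $N/K\to\rho^*$ in probability. By (16), the convergence also holds in mean. Little's law finishes the proof. ∎

### E. Multiple users and non-symmetric links

Replace the source by a relay with queue $Q_0$ that collects packets from users, as in [2]. The users are heard only by this node. Given whether node $0$ transmits, its number of arrivals has a fixed law and is independent of everything else. Assume that both laws are bounded and give zero a probability strictly between $0$ and $1$.

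Let $\lambda_1$ be the mean number of arrivals per slot while $Q_0>0$. For example, take $n_u$ symmetric saturated users with transmission probability $q_u$ and link parameters $p_u,\Gamma_u$. With multi-packet reception as in [2],

$$\lambda_1=n_uq_up_u\Big(1-\frac{q\Gamma_u}{1+\Gamma_u}\Big)\Big(1-\frac{q_u\gamma}{1+\gamma}\Big)^{n_u-1}.$$

**Theorem 4.** With identical links after node $0$, this network is stable if $\lambda_1<\mu_K$ and unstable if $\lambda_1>\mu_K$. In particular, it is stable for all $K$ if $\lambda_1<\mu_\infty$, and unstable for all large $K$ if $\lambda_1>\mu_\infty$.

*Proof.* While $Q_0>0$, the counters evolve as in the saturated chain, and arrivals are i.i.d. with mean $\lambda_1$. If $\lambda_1>\mu_K$, the strong law shows that a sufficiently large $Q_0$ has positive probability of never emptying. The network is irreducible, so it is transient.

Let $\lambda_1<\mu_K$. Use the function $Q_0+AN$, where $N=Q_1+\dots+Q_K$, and take $t_0$ from the proof of Theorem 1. For large $A$, (8) makes its $t_0$-step drift uniformly negative on $\{N\ge t_0\}$. On $\{N<t_0,\ Q_0\ge T\}$, (4) bounds its $T$-step drift by

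$$(\lambda_1-\mu_K)T+(1+2A)(t_0+\overline N_K),$$

which is negative for large $T$. Only finitely many states remain, so Foster's criterion applies. ∎

**Theorem 5.** Consider all chains with a saturated source, a common $q$, and links satisfying (7). Let $\mu_\infty$ be the limiting throughput for $(p,r)$.

1. If $b'<\mu_\infty$, every such chain is stable, with throughput at least $\mu_\infty$ and mean delay at most $CK$.
2. If $b'>\mu_\infty$, then for every large $K$ one such chain is unstable.

*Proof.* In the first case $\mu_\infty>b'\ge b$, so Theorem 2 gives $\overline N_{K-1}\le CK$ for identical $(p,r)$ links. By (4), Lemma 3 applies with $n=K$, $\Delta=\mu_\infty-b'$ and $A=CK$. This gives stability and the backlog bound. Lemma 1(a) gives the throughput bound.

In the second case, give the first link parameters $(p',r')$ and all others $(p,r)$. Apply Theorem 4 at the first relay, with $\lambda_1=b'>\mu_{K-1}$. ∎

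The transition in Theorem 2 therefore also governs tolerance to unequal links. Above it, a fixed positive tolerance works for all lengths. At or below it, any improvement of the first link that increases $b$ destabilizes all sufficiently long chains.

## IV. Numerical Results

The table evaluates Theorems 2 and 3 for $p=0.9$ and $q=1$.

| $\Gamma$ | Saturation throughput $r$ | $\mu_\infty$ | Delay as $K\to\infty$ |
|---|---|---|---|
| 0.5 | 0.600 | 0.600 | at least $c\,2^K$ |
| 1 | 0.450 | 0.450 | superlinear |
| 1.25 | 0.400 | 0.416 | $2.49K$ |
| 2 | 0.300 | 0.383 | $1.74K$ |
| 8 | 0.100 | 0.351 | $1.51K$ |

Reducing $\Gamma$ from $2$ to $0.5$ raises the throughput by about $57\%$, but changes the delay from linear to exponential. At $\Gamma=2$, Theorem 5 shows that every chain with $0.9\le p_i\le0.99$ and $0.30\le r_i\le0.38$ is stable, whatever its length.

As $\Gamma\to\infty$, (17) tends to $(1-\sqrt{1-p})/2$, the known maximal current of the parallel exclusion process [15]. As $\Gamma\downarrow1$, the delay per hop is asymptotic to $(1-p)/(p-2r)$.

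## V. Conclusions

In a chain of identical links coupled only by self-interference, the mean delay is linear in the number of hops exactly when $(2q-1)\gamma d^\alpha g>1$. Equivalently, $q$ must exceed the value that maximizes the saturation throughput $qp-q^2(p-r)$. Below this threshold, a saturated source causes exponential delay. For $q=1$, the limiting throughput is explicit, as is the delay per hop above the threshold.

We have not found a formula for $\mu_\infty$ above the threshold when $q<1$, or the exact exponential growth rate below it. Interference between different hops can destroy the ordering in Lemma 1, and is not covered by these results.

## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, 1971.

[2] N. Pappas, A. Ephremides and A. Traganitis, "Relay-assisted multiple access with multi-packet reception capability and simultaneous transmission and reception," *IEEE ITW*, 2011, arXiv:1105.0452.

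[3] N. Pappas, M. Kountouris, A. Ephremides and A. Traganitis, "Relay-assisted multiple access with full-duplex multi-packet reception," *IEEE Trans. Wireless Commun.*, 2015, arXiv:1310.2773.

[4] I. Avgouleas, N. Pappas, D. Yuan and V. Angelakis, "Probabilistic cooperation of a full-duplex relay in random access networks," arXiv:1607.02179.

[5] G. Papadimitriou, N. Pappas, A. Traganitis and V. Angelakis, "Network-level performance evaluation of a two-relay cooperative random access wireless system," arXiv:1406.5949.

[6] I. Dimitriou and N. Pappas, "Performance analysis of a cooperative wireless network with adaptive relays," arXiv:1710.05748.

[7] A. Aziz, D. Starobinski and P. Thiran, "Elucidating the instability of random access wireless mesh networks," *IEEE SECON*, 2009.

[8] S. Shneer and A. Stolyar, "Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks," arXiv:1810.08711.

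[9] S. Srinivasa and M. Haenggi, "A statistical mechanics-based framework to analyze ad hoc networks with random access," *IEEE Trans. Mobile Comput.*, vol. 11, 2012.

[10] C. Cocozza-Thivent, "Processus des misanthropes," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[11] A. Gabel and S. Redner, "Cooperativity-driven singularities in asymmetric exclusion," *J. Stat. Mech.*, 2011.

[12] J. Krug, "Boundary-induced phase transitions in driven diffusive systems," *Phys. Rev. Lett.*, vol. 67, 1991.

[13] C. Bahadoran, "Hydrodynamics and hydrostatics for a class of asymmetric particle systems with open boundaries," *Commun. Math. Phys.*, 2012, arXiv:math/0612094.

[14] M. R. Evans and B. Waclaw, "Condensation in models with factorized and pair-factorized stationary states," arXiv:1505.04109.

[15] J. de Gier and B. Nienhuis, "Exact stationary state for an ASEP with fully parallel dynamics," arXiv:cond-mat/9812223.

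[16] T. Sasamoto and H. Spohn, "Point-interacting Brownian motions in the KPZ universality class," *Electron. J. Probab.*, vol. 20, 2015.

[17] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probab. Theory Relat. Fields*, vol. 77, 1988.

[18] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[19] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[20] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.
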